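# Lock-In and Linear Regret in Bayesian Dynamic Clustering for Assortment Personalization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dynamic clustering policy of Bernstein, Modaresi and Sauré combines a Dirichlet process prior over customer segments with Thompson Sampling. Its theoretical support comes from a semi-oracle that is told the segments. We analyze the policy itself, under independent demand and with exact posterior draws, and show that the semi-oracle's advantage does not carry over. For every display size and all tuning parameters, there is a fixed market in which the policy has linear regret. With positive probability, the posterior converges to the false hypothesis that all customers are alike, although every profile sees every product infinitely often. For two profiles, with one segmentation drawn per customer, we find the exact threshold. Regret is linear if personalization has value and an explicit index $g$ exceeds one, and it is almost surely logarithmic if $g<1$. Averaging over many segmentations, as the original policy does, strictly enlarges the set of failures. In an explicit class of two-profile markets with at least three display slots, the probability of failure tends to one as purchase probabilities are scaled down.

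**Keywords:** Assortment Personalization, Dynamic Clustering, Thompson Sampling, Incomplete Learning, Regret Lower Bounds

## 1 Introduction

**Motivation and Objective.** A retailer learns faster when it shares data among customer profiles with the same tastes. Bernstein et al. (2019), henceforth BMS, let a Bayesian posterior decide which profiles share data. In their case study, this *dynamic clustering* policy does much better than the *data-intensive* policy, which learns each profile separately.

BMS regard their policy as analytically intractable and study two substitutes. The *semi-oracle* knows the segments, and it beats the data-intensive policy in the long run when segments are large. The *pooling* policy merges all profiles. It can win over a limited horizon, but its regret is linear whenever personalization has value. One would hope to strengthen these results by proving that dynamic clustering starts like the pooling policy and ends like the semi-oracle. We show that this is false, and we identify the quantity responsible.

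**Model.** We use the independent demand model of BMS with unit prices. Each customer is shown $C$ products. The policy draws $m$ mappings of profiles to clusters from the posterior and averages their Thompson samples. BMS approximate these draws by Markov chain Monte Carlo. We take them to be exact, so the failures below are not simulation error.

**Main Contributions.** The results rest on a balance between two effects. Suppose that all profiles agree on the $d\ge C$ products that are best for the market as a whole. These products are offered polynomially often, and each lowers the posterior odds of splitting the market in two by a factor of about $t^{-1/2}$. The products on which profiles disagree are offered only about $\ln t$ times. They raise the odds by a factor $t^{\theta}$, where $\theta$ is an explicit sum of ratios of divergences. The odds therefore behave like $t^{-g}$ with $g=d/2-\theta$, and they are summable when $g>1$.

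*Dynamic clustering can become the pooling policy forever.* For any number of profiles, we give a condition under which this lock-in has positive probability (Theorem 1). For every display size and all tuning parameters, there are markets in which the locked-in policy earns an arbitrarily small fraction of the optimal revenue.

*For two profiles and one draw per customer, the threshold is exact.* If $g<1$, realized regret is $O(\ln T)$ almost surely (Theorem 2). This classifies all two-profile markets except those with $g=1$. If no profile is indifferent between two products, linear regret is possible exactly when $C\ge3$. In that setting, letting the Dirichlet precision grow as $t^\beta$ removes all such failures if and only if $\beta\ge C/2-1$.

*Averaging over mappings can cause the failure.* BMS prefer averaging to drawing a single mapping. We give a two-product market in which their choice has linear regret and the alternative has sublinear regret.

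*Lock-in can be almost certain.* In an explicit class of two-profile markets with $C\ge3$, its probability tends to one as purchase probabilities shrink proportionally (Theorem 3). This holds in particular for the display size and tuning parameters of the BMS case study.

**Organization of the Paper.** Section 2 discusses related work, and Section 3 defines the policy and the index $g$. Section 4 gives the lower bound. Section 5 treats its sharpness, the likelihood of failure and a remedy. Section 6 concludes, and Appendix A contains the proofs.

## 2 Literature Review

Our work draws on three lines of research.

**Bandits with Unknown Clusters.** Maillard and Mannor (2014) and Gentile et al. (2014) study bandits whose users fall into hidden groups. Pal et al. (2023), Lee et al. (2023) and Lu and Zhang (2026) give regret guarantees for algorithms designed for this problem. With one draw per customer, dynamic clustering is Thompson Sampling with a mixture prior. Hong et al. (2022) bound the Bayes regret of that method in linear bandits and Markov decision processes. We study regret in a fixed market, and we know of no earlier such analysis of the BMS policy.

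**Failures of Bayesian Learning.** Thompson Sampling can have linear regret under approximate inference (Phan et al. 2019) or a misspecified model (Dai et al. 2026). Honda and Takemura (2014) prove polynomial regret for certain priors in Gaussian bandits. Hamidi and Bayati (2020) obtain linear regret in linear bandits up to a horizon exponential in the dimension. Myopic Bayesian policies can stop learning by settling on an uninformative action (Harrison et al. 2012). Ba (2021) studies when a wrong model survives Bayes factor comparisons on data that its own actions generate.

In our examples the posterior is exact, the true market lies in the support of the prior, and exploration never stops. The failure is a permanent form of the paradox of Lindley (1957). The evidence against pooling diverges, but more slowly than the complexity penalty of Schwarz (1978).

**Analysis of Thompson Sampling.** Lemma 2 adapts the comparison argument of Agrawal and Goyal (2013), which Komiyama et al. (2015) extended to multiple plays. Almost-sure logarithmic laws for suboptimal pulls appear in Fan and Glynn (2022) and, for Beta priors, in the preprint *Limit Laws* (2027). Lemma 3(a) is the version we need. Our contribution is to determine how this exploration feeds back into the posterior over mappings.

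## 3 Model and Preliminaries

**Problem Definition.** There are $I\ge2$ profiles, $N$ products and $C<N$ display slots. Customer $t$ has profile $i_t$, drawn independently with probabilities $p_i>0$. She is offered a set $S_t$ of $C$ products and buys each $j\in S_t$ independently with probability $\mu_j^{i_t}\in(0,1)$. Realized and expected regret are

$$\hat R(T)=\sum_{t\le T}\Big(\max_{|S|=C}\sum_{j\in S}\mu_j^{i_t}-\sum_{j\in S_t}\mu_j^{i_t}\Big),\qquad R(T)=\mathbb E\,\hat R(T).$$

Let $\bar\mu_j=\sum_ip_i\mu^i_j$. The *value of personalization* is

$$\Lambda=\sum_ip_i\max_{|S|=C}\sum_{j\in S}\mu^i_j-\max_{|S|=C}\sum_{j\in S}\bar\mu_j .$$

**Dynamic Clustering Policy.** A *mapping* $M$ is a partition of the profiles into clusters, and $M_0$ is the mapping with one cluster. For a set $c$ of profiles, let $k_j^c(t)$ and $a_j^c(t)$ count the offers and purchases of product $j$ in $c$ before customer $t$. Write $\hat\mu^c_j=a^c_j/k^c_j$, and omit $c$ when it contains all profiles.

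The prior is a Dirichlet process with precision $\alpha>0$ and uniform base measure on $[0,1]^N$. The posterior over mappings is

$$\Pi_t(M)\propto\prod_{c\in M}\Big[\alpha\,(|c|-1)!\prod_j\ell\big(a_j^c(t),k_j^c(t)\big)\Big],\qquad \ell(a,k)=\frac{a!\,(k-a)!}{(k+1)!}. \tag{1}$$

The policy $\mathrm{DC}(m,L)$ works as follows.

- At times $1,L+1,2L+1,\dots$, it draws $m$ mappings independently from $\Pi_t$ and keeps them for the next $L$ customers.
- For each customer, each distinct mapping drawn and each product $j$, it samples from $\mathrm{Beta}(1+a^c_j,1+k^c_j-a^c_j)$, where $c$ is the customer's cluster.
- The index of product $j$ is the average of its samples, weighted by the frequencies of the mappings. The $C$ products with the largest indices are offered.

The BMS case study uses $C=4$, $\alpha=1$, $m=20$ and $L=100$. The alternative in their Remark 1 corresponds to $m=1$. A round is *pooled* if all $m$ draws equal $M_0$. The pooling policy treats every round as pooled.

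**The Lock-In Index.** Let $\mathrm{kl}$ be the Bernoulli Kullback–Leibler divergence. Set $\mathrm{kl}^+(x,y)=\mathrm{kl}(x,y)$ if $x<y$, and $\mathrm{kl}^+(x,y)=0$ otherwise.

Call product $j$ *agreed* if $\mu^i_j$ does not depend on $i$, and let $\mathcal E$ be the set of agreed products. When $|\mathcal E|\ge C$, let $q$ be the $C$-th largest of the values $\bar\mu_j$, $j\in\mathcal E$. Define the *core* $\mathcal A=\{j\in\mathcal E:\bar\mu_j\ge q\}$ and $d=|\mathcal A|$. Thus $d=C$ unless there are ties at $q$.

The market has a *common core* if $|\mathcal E|\ge C$ and $\bar\mu_j<q$ for all $j\notin\mathcal E$. Equivalently, every best non-personalized assortment consists of agreed products.

For a cluster $c$, put $P_c=\sum_{i\in c}p_i$ and $\mu^c_j=\sum_{i\in c}p_i\mu^i_j/P_c$. The information that one pooled offer of $j$ carries about the customer's cluster is

$$J_j(M)=\sum_{c\in M}P_c\,\mathrm{kl}(\mu_j^c,\bar\mu_j).$$

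In a market with a common core, let $D_j=\mathrm{kl}(\bar\mu_j,q)$ for $j\notin\mathcal A$, and define

$$\theta(M)=\sum_{j\notin\mathcal E}\frac{J_j(M)}{D_j},\qquad g=\min_{M\ne M_0}\Big\{\frac{(|M|-1)\,d}{2}-\theta(M)\Big\}.$$

Without a common core, set $g=-\infty$. For two profiles there is only one mapping $M\neq M_0$. We then drop the argument $M$, so that $g=d/2-\theta$.

## 4 Lock-In to Pooling

*Lock-in* is the event that

$$\Pi_t(M_0)\to1,\qquad \hat R(T)/T\to\Lambda,\qquad k^i_j(t)\to\infty\ \text{ for all } i,j.$$

On this event every empirical purchase rate converges to the truth, yet the retailer forfeits the whole value of personalization.

**Theorem 1.** *Consider $\mathrm{DC}(m,L)$ with any $\alpha>0$ in a market with a common core. Suppose that one of the following holds:*

*(a) $g>1$;*

*(b) $d=C$ and*

$$s\,g+\frac{\mathrm{kl}^+(\bar\mu_j,q_s)}{D_j}>1\qquad\text{for all } j\notin\mathcal A\text{ and } s=1,\dots,m, \tag{2}$$

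*where $q_s=\max\{0,(mq-s)/(m-s)\}$ for $s<m$, and $q_m=0$.*

*Then lock-in has positive probability. In particular, if $\Lambda>0$, then $\liminf_{T}R(T)/T>0$.*

Under (a), the policy may never draw any mapping other than $M_0$. Under (b), it may draw other mappings infinitely often, but with too little weight to change the assortment.

**Example 1.** Let $C=4$, and consider the following purchase probabilities.

| Profile | $p_i$ | Product 1 | Product 2 | Product 3 | Product 4 | Product 5 |
|---|---|---|---|---|---|---|
| 1 | 0.9 | 0.16 | 0.14 | 0.12 | 0.10 | 0.01 |
| 2 | 0.1 | 0.16 | 0.14 | 0.12 | 0.10 | 0.20 |

Here $J_5\approx0.0308$, $D_5\approx0.0378$, $g\approx1.19$ and $\Lambda=0.01$. Dynamic clustering has linear regret for all $\alpha$, $m$ and $L$. The data-intensive policy with Thompson Sampling has regret $O(\ln T)$ in this market (Komiyama et al. 2015).

**Corollary 1.** *Fix $C$, $m$, $L$ and $\alpha$.*

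*(a) For each $\varepsilon>0$, there is a market in which, with positive probability, long-run revenue per customer is less than $\varepsilon$ times the optimum.*

*(b) If $mC\ge3$, regret is linear in some market with two equally likely profiles, $C+1$ products and no ties within a profile.*

A common core requires exact agreement on some products. Markets with a common core and $\Lambda>0$ have prior probability zero, so Theorem 1 does not conflict with bounds on Bayes regret. Approximate agreement, however, already produces a long period of linear regret.

**Proposition 1.** *Suppose that the hypotheses of Theorem 1 hold and $\Lambda>0$. There is $\gamma>0$ with the following property. If $0<\varepsilon\le\gamma$ and each $\mu_j^i$ is changed by at most $\varepsilon$, then the new market has $R(T)\ge\gamma\min\{T,\varepsilon^{-2}\}$ for all $T\ge1/\gamma$.*

## 5 Extent of the Failure

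### 5.1 The Exact Threshold

A policy that occasionally splits the market changes the data it collects, and so it might settle into some other trap. For two profiles and a single draw, this does not happen below the threshold.

**Theorem 2.** *Consider $\mathrm{DC}(1,1)$ with any $\alpha>0$ in a market with two profiles. If $g<1$ or $\Lambda=0$, then $\hat R(T)=O(\ln T)$ almost surely, and $R(T)=o(T)$.*

The constant in $O(\ln T)$ may depend on the sample path. Together, Theorems 1 and 2 show that in a two-profile market with $g\ne1$, the policy $\mathrm{DC}(1,1)$ has linear regret **if and only if $\Lambda>0$ and $g>1$**.

### 5.2 Averaging over Mappings

Theorem 1(a) holds for every $m$, so averaging cures none of the failures with $g>1$. It also creates new ones.

**Corollary 2.** *Consider a two-profile market with $d=C$, $\Lambda>0$ and $0<g<1$. Then $\mathrm{DC}(1,1)$ has sublinear regret, while $\mathrm{DC}(m,L)$ has linear regret for every $L$ and all sufficiently large $m$.*

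**Example 2.** Let $C=1$, $p=(0.9,0.1)$, $\mu^1=(0.5,0.05)$ and $\mu^2=(0.5,0.6)$. Then $g\approx0.248$. For $m=20$, the left side of (2) is approximately $1.14$, $1.27$, $1.39$ and $1.52$ at $s=1,2,3,4$. For $s\ge5$ we have $sg>1$. The value of $m$ used by BMS is therefore large enough to cause linear regret.

### 5.3 Small Purchase Probabilities

Online purchase rates are usually low. Let $\delta\mu$ denote the market in which every purchase probability is multiplied by $\delta$. For two profiles with a common core, its value of $\theta$ converges as $\delta\downarrow0$ to

$$\theta_0=\sum_{j\notin\mathcal E}\frac{\sum_ip_i\mu^i_j\ln(\mu^i_j/\bar\mu_j)}{\bar\mu_j\ln(\bar\mu_j/q)+q-\bar\mu_j}.$$

**Theorem 3.** *Let $\mu$ be a two-profile market with a common core and $\theta_0<C/2-1$. For any fixed $\alpha$, $m$ and $L$, the probability that $\mathrm{DC}(m,L)$ locks in on the market $\delta\mu$ tends to one as $\delta\downarrow0$.*

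Example 1 has $\theta_0\approx0.83$, so it qualifies. Scaling does not change the fraction of revenue lost under lock-in.

### 5.4 A Growing Precision Parameter

The threshold shows how far the prior must be tilted toward splitting.

**Corollary 3.** *Consider $\mathrm{DC}(1,1)$ with two profiles, and replace $\alpha$ in (1) by $\alpha t^\beta$, where $\beta\ge0$. Restrict attention to markets with no ties within a profile.*

*(a) Regret is sublinear in every such market if and only if $\beta\ge C/2-1$.*

*(b) If $C\ge2$, $\beta=C/2-1$ and the two profiles are identical, then $1-\Pi_t(M_0)=t^{-1+o(1)}$ almost surely.*

At the critical rate, the policy avoids linear regret and still pools identical profiles nearly all the time. The case $\beta=0$ shows that the unmodified single-draw policy can fail in this class exactly when $C\ge3$.

## 6 Conclusion

The long-run advantage of the semi-oracle over the data-intensive policy cannot be extended to dynamic clustering. The prior treats agreement on best-selling products as evidence of agreement on all products. Logarithmic exploration may supply too little data to overturn that inference.

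Our converse covers two profiles and one draw per customer, and it leaves the boundary $g=1$ open. Below the threshold we bound regret logarithmically along sample paths, but in expectation we prove only that it is sublinear. The results concern independent demand. They do not cover the multinomial logit implementation in BMS, which uses point estimates, and they make no claim about the BMS dataset.

## A Proofs

Write $\mathbb P_t$ and $\mathbb E_t$ for conditioning on the history before customer $t$. The symbol $\kappa$ denotes a positive constant that may change from line to line. In almost-sure statements, constants may depend on the sample path. Unless stated otherwise, $Q_j$ is a sample from the pooled Beta posterior of product $j$.

### A.1 Standard Facts

**(F1) Sampling.** Successive outcomes of product $j$ for profile $i$ are i.i.d. This remains true within any class of rounds selected before the outcome is seen. If $j$ is agreed, it also holds for the outcomes of any set of profiles. In pooled rounds the assortment is independent of $i_t$, so the successive (profile, outcome) pairs from pooled offers of $j$ are i.i.d., with profile law $p$. Any such sequence that terminates is extended independently.

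**(F2) Lévy's lemma.** For adapted $X_t\in[0,1]$, the sums $\sum X_t$ and $\sum\mathbb E_tX_t$ almost surely converge or diverge together. When they diverge, the ratio of their partial sums tends to one. See Williams (1991, §12.15) for indicators. The general case follows by auxiliary randomization.

**(F3) Running means.** For the running mean $\hat\nu_k$ of i.i.d. Bernoulli$(\nu)$ variables, the maximal Chernoff inequality states that

$$\mathbb P\big(\exists k\ge n:\mathrm{kl}(\hat\nu_k,\nu)\ge z\big)\le2e^{-nz}.$$

Splitting both $k$ and $t$ into dyadic ranges gives

$$\mathbb P\big(\exists t\ge t_0,\ \exists k\le t:\ k\,\mathrm{kl}(\hat\nu_k,\nu)>\varepsilon\ln t\big)\le\sum_{r\ge\lfloor\log_2t_0\rfloor}2(r+1)2^{-\varepsilon r/2}.$$

This tends to zero as $t_0\to\infty$, uniformly in $\nu$. In particular, $\max_{k\le t}k\,\mathrm{kl}(\hat\nu_k,\nu)=o(\ln t)$ almost surely.

**(F4) Beta tails.** Let $Q\sim\mathrm{Beta}(1+a,1+k-a)$ and $F_k^x(a)=\mathbb P(\mathrm{Bin}(k,x)\le a)$. Since $\mathbb P(Q>x)=F^x_{k+1}(a)$,

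$$(1-x)F^x_k(a)\le\mathbb P(Q>x)\le F^x_k(a),\qquad \mathbb P(Q\le x)\le\mathbb P(\mathrm{Bin}(k,x)\ge a).$$

Also, $F^x_k(a)\ge1/2$ when $a\ge kx$, and in general

$$(k+1)^{-1}e^{-k\,\mathrm{kl}^+(a/k,x)}\le F^x_k(a)\le e^{-k\,\mathrm{kl}^+(a/k,x)}.$$

Suppose that the data are the union of finitely many streams. Stream $r$ has current length $n_r$, and its mean tends to $\nu_r$ if it is infinite. Because $F^x_{k+k'}(a+a')\ge F^x_k(a)F^x_{k'}(a')$, for each $\varepsilon>0$ we have

$$-\ln\mathbb P_t(Q>x)\le\sum_rn_r\big(\mathrm{kl}^+(\nu_r,x)+\varepsilon\big)+O(1). \tag{A.1}$$

Finally, if the data stay finite or their mean converges to a value below $x$, then $\inf_t\mathbb P_t(Q<x)>0$.

### A.2 Three Lemmas

Let $O_t(M)=\Pi_t(M)/\Pi_t(M_0)$. The log ratio of maximized likelihoods for product $j$ is

$$e_j=\min_x\sum_{c\in M}k^c_j\,\mathrm{kl}(\hat\mu^c_j,x).$$

**Lemma 1.** *(a) Under any policy, almost surely,*

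$$\ln O_t(M)=\sum_j\Big[e_j+\tfrac12\ln(1+k_j)-\tfrac12\sum_{c\in M}\ln(1+k^c_j)\Big]+O(1).$$

*(b) For two profiles, $O_t\le\kappa\prod_j\exp(e_j)(1+\min_ik^i_j)^{-1/2}$, where $\kappa$ depends only on $\alpha$ and $N$.*

*Proof.* Put $v=a(k-a)/k$, with $v=0$ if $k=0$. By Stirling's formula, $\ell(a,k)$ equals the maximized likelihood times $\sqrt{1+v}/(1+k)$, up to absolute constant factors.

The strong law shows that purchases and non-purchases each number at least $\kappa k-O(1)$ for every profile and product. The same then holds for every cluster. Hence $1+v$ is of order $1+k$, and (a) follows from (1).

For (b), fix a product and suppose that $k^1\ge k^2$. Since $v$ increases with both $a$ and $k-a$, we have $v^1\le v$. Also $v^2\le k^2$ and $1+k\le2(1+k^1)$. Substituting these bounds in (1) gives the claim. □

A *$c$-round* is a round with $i_t\in c$ in which the indices are single independent samples from the Beta posteriors of $c$. We use this for pooled rounds, where $c$ contains all profiles. We also use it for rounds of $\mathrm{DC}(1,1)$ in which the customer's cluster is $c=\{i\}$.

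**Lemma 2.** *Let product $l$ have the same purchase probability $\nu$ for all profiles in $c$. Let product $j$ satisfy $\hat\mu^c_j\to\nu'$ almost surely on $\{k^c_j\to\infty\}$.*

*(a) For $0<y<\nu$, the expected number of $c$-rounds that omit $l$ and offer some product with sample at most $y$ is at most*

$$\Gamma(\nu,y)=\frac{6\nu}{(1-y)(\nu-y)(\sqrt\nu-\sqrt y)^2}.$$

*(b) For $\nu'<y<1$, the number of $c$-rounds up to $t$ that offer $j$ with a sample above $y$ is almost surely at most $(1+o(1))\ln t/\mathrm{kl}(\nu',y)$.*

*(c) If $\nu'<\nu$, the number of $c$-rounds up to $t$ that offer $j$ and omit $l$ is almost surely $O(\ln t)$.*

*Proof.* (a) Let $\pi_k$ be the probability that the sample of $l$ exceeds $y$, given its first $k$ outcomes in $c$. Let $V_t$ be the event that $t$ is a $c$-round and that the $C$-th largest sample among the other products is at most $y$.

A counted round requires $V_t$ and a sample of $l$ at most $y$. On $V_t$, a sample above $y$ causes $l$ to be offered. By independence, the conditional probability of a counted round is at most $1/\pi_k-1$ times that of a $c$-round offering $l$, where $k=k^c_l(t)$. Each such offer increases $k$. The expected count is therefore at most $\sum_{k\ge0}\mathbb E[1/\pi_k-1]$.

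Let $a\sim\mathrm{Bin}(k,\nu)$ be the number of purchases, and put $h=(\sqrt\nu-\sqrt y)^2\le\mathrm{kl}(y,\nu)$. For $a\ge ky$, (F4) gives $\pi_k\ge(1-y)/2$. By a Chernoff bound, these values contribute at most

$$\frac2{1-y}\,\mathbb P\big(\mathrm{Bin}(k,y)\ge\mathrm{Bin}(k,\nu)\big)\le\frac{2e^{-kh}}{1-y},$$

where the two binomials are independent. For $a<ky$, use $\pi_k\ge(1-y)\mathbb P(\mathrm{Bin}(k,y)=a)$ and

$$\frac{\mathbb P(\mathrm{Bin}(k,\nu)=a)}{\mathbb P(\mathrm{Bin}(k,y)=a)}\le(y/\nu)^{ky-a}e^{-k\,\mathrm{kl}(y,\nu)}.$$

These values contribute at most $\nu e^{-kh}/[(1-y)(\nu-y)]$. The bound follows from $\sum_ke^{-kh}\le2/h$.

(b) The claim is trivial if $k_j^c$ stays bounded. Otherwise, consider large $t$ with $k^c_j(t)\ge(1+2\varepsilon)\ln t/\mathrm{kl}(\nu',y)$. By (F4), the sample exceeds $y$ with conditional probability at most $t^{-1-\varepsilon}$. By (F2), this happens finitely often. Every other counted round increases $k^c_j$ while it is below that level.

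(c) Apply (a) and (b) with $y\in(\nu',\nu)$. □

**Lemma 3.** *Suppose that the market has a common core and that all rounds after some fixed time are pooled. Then, almost surely:*

*(a) $k_j(t)\sim\ln t/D_j$ for $j\notin\mathcal A$;*

*(b) $k_j(t)=t^{1-o(1)}$ for $j\in\mathcal A$;*

*(c) $O_t(M)=t^{\theta(M)-(|M|-1)d/2+o(1)}$ for every $M$;*

*(d) $\hat R(T)/T\to\Lambda$.*

*In particular, if $g>0$, lock-in occurs almost surely.*

*Proof.* (a) Fewer than $C$ products have $\bar\mu_l>q$. Hence any product $j$ is offered whenever its sample exceeds those of all other products with $\bar\mu_l\le q$. For $x\in(q,1)$ and large $t$, (F4) therefore gives

$$\mathbb P_t(j\in S_t)\ge\kappa e^{-bk_j(t)},\qquad b=\mathrm{kl}^+(\bar\mu_j,x)+\varepsilon .$$

Suppose that $k_j(t)\le(1-\varepsilon)\ln t/b$ for infinitely many $t$. For each such large $t$, the conditional probabilities before $t$ sum to at least $\kappa t^\varepsilon$. This contradicts (F2).

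Thus every $k_j$ diverges. Letting $x\downarrow q$ and $\varepsilon\downarrow0$ gives the lower bound in (a). Offering $j\notin\mathcal A$ omits a core product, so Lemma 2(a,b) with $y\uparrow q$ gives the upper bound. By (F1), we also have $k^c_j\sim P_ck_j$ and $\hat\mu^c_j\to\mu^c_j$ for all $c$ and $j$.

(b) Fix any product $l$ and write $k=k_l(t)$. By Stirling's formula, its posterior density at $x$ is at least $\kappa\sqrt k\,e^{-k\,\mathrm{kl}(\hat\mu_l,x)}$. For $|x-\bar\mu_l|\le k^{-1/2}$, (F3) and Pinsker's inequality give

$$k\,\mathrm{kl}(\hat\mu_l,x)\le\frac{k(\hat\mu_l-x)^2}{x(1-x)}=o(\ln t).$$

So each of the events $\{Q_l>\bar\mu_l\}$ and $\{Q_l<\bar\mu_l\}$ has conditional probability at least $t^{-o(1)}$. A core product $j$ is offered if $Q_j>\bar\mu_j$ and $Q_l<\bar\mu_l$ for all $l\neq j$. Now (F2) gives (b).

(c) We apply Lemma 1(a). For $j\in\mathcal A$, taking $x=\bar\mu_j$ and using (F3) gives $e_j=o(\ln t)$. By (b), the logarithmic terms contribute $-\frac12(|M|-1+o(1))\ln t$. For $j\notin\mathcal A$, we have $e_j=k_j(J_j(M)+o(1))$, and the logarithmic terms are $O(\ln\ln t)$. Summing over $j$ proves (c).

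(d) By Lemma 2(c), all but $O(\ln T)$ assortments maximize $\sum_{j\in S}\bar\mu_j$. Such assortments consist of agreed products, so they have the same value for every profile. The strong law for arrivals gives (d). □

### A.3 The Lower Bound

**Proof of Theorem 1.** Run the pooling policy. Alongside it, compute the assortment that $\mathrm{DC}(m,L)$ would choose on the same data. Use the pooling policy's samples for $M_0$, and fresh randomness for the mapping draws and all other samples. These shadow decisions do not affect the trajectory.

A *discrepancy* is a round in which the two assortments differ. Until the first discrepancy, the trajectory is also a trajectory of $\mathrm{DC}(m,L)$. Both hypotheses imply $g>0$; in case (b), take $s=m$. By Lemma 3, it suffices to show that with positive probability there is no discrepancy.

Condition on the entire pooling trajectory, including its samples. The blocks of $L$ shadow decisions are then independent. Each block has positive probability of containing no discrepancy, since all its draws may equal $M_0$. Let $r_t$ be the conditional probability of a discrepancy at $t$. If $\sum_tr_t<\infty$, the product of these block probabilities is positive.

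The variable $r_t$ depends only on the pooling trajectory through round $t$. By (F2), it is enough to prove that $\sum_t\mathbb E_tr_t<\infty$ almost surely, where we condition on the pooling history only.

Given that history, the prevailing mapping draws are independent of the pooled samples at $t$. By Lemma 3(c), exactly $s$ of them differ from $M_0$ with probability at most $t^{-sg+o(1)}$. A discrepancy requires $s\ge1$, which proves (a).

For (b), choose $y<q$ close enough to $q$ that (2) holds with $q_s$ replaced by $y_s=\max\{0,(my-s)/(m-s)\}$, where $y_m=0$. Note that $y_s\le y$. By Lemma 3(b) and (F4), the probability that some sample of a core product, from any cluster, is at most $y$ is bounded by $\exp(-t^{1-o(1)})$.

Outside that event, all core samples and indices exceed $y$. Since $d=C$, both policies offer $\mathcal A$ unless some $j\notin\mathcal A$ has a pooled sample or an index above $y$. The index is at most $(1-s/m)Q_j+s/m$, so either case forces $Q_j>y_s$. By (F4) and Lemma 3(a),

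$$\mathbb E_tr_t\le\exp(-t^{1-o(1)})+\sum_{s=1}^m\sum_{j\notin\mathcal A}t^{-sg-\mathrm{kl}^+(\bar\mu_j,y_s)/D_j+o(1)},$$

which is summable. The statement about $R(T)$ follows from Fatou's lemma. □

**Proof of Corollary 1.** (a) Take $I\ge5$ equally likely profiles. Give each profile $C$ products of its own, which it buys with probability $1/2$ and which the other profiles buy with probability $1/I$. Add $d\ge C$ agreed products with purchase probability $q=2/I$.

The added products form a common core, and $\theta(M)$ does not depend on $d$. Hence $g>1$ for large $d$. Under lock-in, the ratio of long-run revenue to the optimum is $4/I$, which is below $\varepsilon$ for large $I$.

(b) Give the first $C$ products distinct agreed probabilities in $[q,(1+q)/2)$, the smallest being $q$. Give the last product probabilities $1/4$ and $(1+q)/2$ for the two profiles. For $q$ near one, the market has a common core and $\Lambda>0$.

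As $q\uparrow1$, we have $\bar\mu_N\to5/8$, $J_N\le\ln2$ and $D_N\to\infty$. Thus $g\to C/2$. For $s<m$, we have $1-q_s=m(1-q)/(m-s)$, so the ratio in (2) tends to one. For $s=m$, the left side of (2) tends to $mC/2>1$. Theorem 1(b) applies. □

**Proof of Proposition 1.** Let $\rho$ be the probability of lock-in. Let $B_T$ be the event that realized regret, evaluated with the original probabilities, is at least $\Lambda T/2$. In the original market, $\mathbb P(B_T)\ge\rho/2$ for all $T$ beyond some $T_0$.

For small $\varepsilon$, the chain rule bounds the divergence between the laws of the first $T$ rounds in the two markets by $O(T\varepsilon^2)$. By Pinsker's inequality, $B_T$ has probability at least $\rho/4$ in the new market whenever $T_0\le T\le\kappa\varepsilon^{-2}$.

Evaluating regret with the new probabilities changes it by at most $2C\varepsilon T\le\Lambda T/4$. Thus $R(T)\ge\rho\Lambda T/16$ in this range. Larger horizons are covered because $R$ is nondecreasing. □

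### A.4 The Converse

**Proof of Theorem 2.** Call a round *split* if it is not pooled. Its conditional probability is $f_t=O_t/(1+O_t)$. Before time $t$, let $n(t)$ count split rounds, $u_j(t)$ pooled offers of $j$, and $w^i_j(t)$ split offers of $j$ to profile $i$. All statements below hold almost surely.

*Step 1: pooled rounds rarely offer products outside $\mathcal E$.* For $j\notin\mathcal E$, put $h_j=\min_ik^i_j/p_i$. Then

$$e_j\ge h_j\min_x\sum_ip_i\,\mathrm{kl}(\hat\mu^i_j,x).$$

If $h_j\to\infty$, the minimum tends to $J_j>0$. For two profiles, the logarithmic terms of product $j$ in Lemma 1(a) are at least $-\frac12\ln(1+\min_ik^i_j)$. Hence, for each $\varepsilon>0$,

$$\ln O_t\ge(1-\varepsilon)\sum_{j\notin\mathcal E}J_jh_j(t)-\frac12\sum_{j\in\mathcal E}\ln(1+k_j(t))-O(1). \tag{A.2}$$

By (F1), we also have $h_j\ge(1-\varepsilon)u_j-O(1)$.

It follows from (A.2) that there is a constant $H$ such that, for all large $t$,

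$$h_j(t)\ge H\ln t\ \text{ for some }j\notin\mathcal E\quad\Longrightarrow\quad1-f_t\le t^{-2}. \tag{A.3}$$

By (F2), only finitely many pooled rounds occur while $u_j(t)\ge2H\ln t$. Therefore $u_j(t)=O(\ln t)$ for every $j\notin\mathcal E$.

*Step 2: reduction.* By Lemma 2(c) with $c=\{i\}$, only $O(\ln T)$ split rounds offer a suboptimal assortment. By Step 1 and Lemma 2(c), all but $O(\ln T)$ pooled rounds offer a best set of $C$ agreed products.

This proves the logarithmic bound if $|\mathcal E|<C$. It also proves it if $\mu^i_j\le q$ for all $i$ and all $j\notin\mathcal E$.

Assume from now on that $|\mathcal E|\ge C$ and that some $j\notin\mathcal E$ has $\mu^i_j>q$. With a common core this forces $\Lambda>0$, and without one $g=-\infty$. In either case the hypothesis gives $g<1$. We show that there are only $O(\ln T)$ pooled rounds.

Fix $j\notin\mathcal E$ and $x\in(q,1)$. Suppose that $Q_j>x$ and that $Q_l<x$ for all $l\in\mathcal E$ with $\bar\mu_l\le q$. Then a pooled round offers some product outside $\mathcal E$. By (F4), the condition on the $Q_l$ has conditional probability bounded away from zero. Step 1 and (F2) therefore give

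$$\sum_{s\le t}(1-f_s)\,\mathbb P_s(Q_j>x)=O(\ln t). \tag{A.4}$$

*Step 3: $n(t)/\ln t\to\infty$.* Suppose instead that $n(t)=O(\ln t)$ along an unbounded sequence. Throughout this step, $t$ runs along that sequence. By (F2),

$$\sum_{s<t}f_s=O(\ln t). \tag{A.5}$$

We first show that $w^i_j(t)=o(\ln t)$ whenever $j\notin\mathcal E$ and $\mu^i_j<q$. This is clear if $k^i_j$ is bounded. Otherwise, pick $y\in(\mu^i_j,q)$. Offering $j$ omits a core product, so by Lemma 2(a) only finitely many split offers of $j$ to $i$ have a sample at most $y$. The conditional probability of a sample above $y$ tends to zero. By (F2) and (A.5), the remaining offers number $o(\ln t)$.

Next, (A.5) gives $\sum_{t/4\le s\le t/2}(1-f_s)\ge t/5$ for large $t$. By (A.4), some $s\le t/2$ satisfies $\mathbb P_s(Q_j>x)\le t^{-1+o(1)}$. Apply (A.1) at time $s$ to the pooled stream and the two split streams of product $j$. Since counts are nondecreasing,

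$$(1-o(1))\ln t\le u_j(\lfloor t/2\rfloor)\big(\mathrm{kl}^+(\bar\mu_j,x)+\varepsilon\big)+\sum_iw^i_j(t)\big(\mathrm{kl}^+(\mu^i_j,x)+\varepsilon\big).$$

In the last sum, terms with $\mu^i_j<q$ are $o(\ln t)$. The other terms have $\mathrm{kl}^+(\mu^i_j,x)\le\mathrm{kl}(q,x)$. All these counts are $O(\ln t)$, with constants independent of $x$ and $\varepsilon$. Letting $x\downarrow q$ and $\varepsilon\downarrow0$ yields

$$\mathrm{kl}^+(\bar\mu_j,q)\,\liminf\frac{u_j(\lfloor t/2\rfloor)}{\ln t}\ge1\qquad\text{for all }j\notin\mathcal E .$$

This is impossible if some such $j$ has $\bar\mu_j\ge q$. So the market has a common core, and $h_j(s)\ge(1-o(1))\ln t/D_j$ for $t/2\le s<t$.

Each product in $\mathcal E\setminus\mathcal A$ has $k_j(t)=O(\ln t)$, by Lemma 2(c) and the bound on $n(t)$. Thus (A.2) gives $O_s\ge t^{-g-o(1)}$ uniformly for $t/2\le s<t$. Since $f_s\ge\frac12\min\{1,O_s\}$,

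$$\sum_{s<t}f_s\ge t^{\min\{1,\,1-g\}-o(1)}.$$

Because $g<1$, this contradicts (A.5).

*Step 4: pooled rounds are rare.* Choose a profile $i$ for which $B=\{j\notin\mathcal E:\mu^i_j>q\}$ is nonempty. Fewer than $C$ agreed products exceed $q$, so every optimal assortment for $i$ meets $B$. This profile has $(p_i+o(1))n(t)$ split rounds before $t$, and all but $O(\ln t)$ of them are optimal. Step 3 then gives

$$\max_{j\in B}k^i_j(t)/\ln t\to\infty .$$

Fix $x$ with $q<x<\min_{j\in B}\mu^i_j$. For large $t$, let $j$ attain the maximum above. If $h_j(t)\ge H\ln t$, then (A.3) applies. Otherwise, the other profile has seen $j$ fewer than $H\ln t$ times. In that case the pooled mean is $\mu^i_j+o(1)$, so $\mathbb P_t(Q_j>x)\ge1/2$. In both cases,

$$1-f_t\le t^{-2}+2\sum_{j\in B}(1-f_t)\,\mathbb P_t(Q_j>x).$$

By (A.4) and (F2), there are $O(\ln T)$ pooled rounds up to $T$. With Step 2, this gives $\hat R(T)=O(\ln T)$. Since $0\le\hat R(T)/T\le C$, bounded convergence gives $R(T)=o(T)$ in all cases. □

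**Proof of Corollary 2.** The first claim is Theorem 2. For the second, (2) is automatic when $s>1/g$. For each of the finitely many $s\le1/g$, we have $q_s\to q$ as $m\to\infty$, so the left side of (2) tends to $sg+1>1$. □

**Proof of Corollary 3.** The change multiplies $O_t$ by $t^\beta$. It adds $\beta\ln t$ to the formula in Lemma 1(a) and to (A.2), and it preserves (A.3). The proofs of Theorems 1(a) and 2 therefore apply with $g-\beta$ in place of $g$.

(a) Without ties, a market with a common core has $d=C$, and $\Lambda>0$ implies $\theta>0$. If $\beta\ge C/2-1$, then $g-\beta<1$ whenever $\Lambda>0$, so regret is sublinear.

If $\beta<C/2-1$, the markets of Corollary 1(b) have $g-\beta>1$ for $q$ near one. For larger $N$, add agreed products with distinct probabilities below $1/4$, which leaves $g$ unchanged.

(b) Regret is $O(\ln t)$ almost surely. Hence each profile sees each core product a linear number of times, and each other product $O(\ln t)$ times. By (F3), every $e_j$ is $o(\ln t)$. Lemma 1(a) gives $O_t=t^{\beta-C/2+o(1)}=t^{-1+o(1)}$. □

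### A.5 Lock-In with High Probability

**Proof of Theorem 3.** In this proof, "w.h.p." means with probability tending to one as $\delta\downarrow0$. Constants are deterministic and independent of $\delta$ and $t$. A superscript $\delta$ marks quantities of the market $\delta\mu$. We use the limit

$$\mathrm{kl}(\delta x,\delta y)/\delta\to x\ln(x/y)+y-x .$$

It gives $D^\delta_j=\Theta(\delta)$ and $\theta^\delta\to\theta_0$. In particular, $g^\delta>1$ for small $\delta$.

Set $t_0=L\lceil\delta^{-1/2}\rceil$. Consider the hybrid policy that follows $\mathrm{DC}(m,L)$ through round $t_0$ and pools afterward. By Lemma 3, it locks in almost surely for small $\delta$. We show that there is $\gamma>0$ such that, under the hybrid policy, w.h.p.

$$O_t\le t^{-1-\gamma}\qquad\text{for all }t>t_0. \tag{A.6}$$

This suffices. Couple the hybrid policy with $\mathrm{DC}(m,L)$ as in Theorem 1. The two ever differ with probability at most $o(1)+m\sum_{t>t_0}t^{-1-\gamma}=o(1)$.

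*Step 1: the complexity penalty.* The probability of any purchase in the first $t_0$ rounds is at most $C\delta t_0=o(1)$. Until the first purchase, $\ell(0,k)=1/(k+1)$ gives $O_t\le\alpha$. Each block that starts before the first purchase is therefore pooled with conditional probability at least $\rho=(1+\alpha)^{-m}$.

Thus w.h.p., for every $t>t_0$, at least $\rho(t-1)/2$ of the first $t-1$ rounds are pooled. Among any $n$ rounds, at least $C$ products are each offered at least $n/N$ times. The profile sequences in (F1) have a law that does not depend on $\delta$. By the strong law, w.h.p., for every $t>t_0$ at least $C$ products satisfy $\min_ik^i_j(t)\ge\kappa t$. Lemma 1(b) then gives

$$O_t\le\kappa\,t^{-C/2}\exp\Big(\sum_je_j\Big)\qquad\text{for all }t>t_0. \tag{A.7}$$

*Step 2: the amount of exploration.* Fix $\varepsilon\in(0,1)$ and $j\notin\mathcal E$. Choose $\bar\mu_j<y'<y<q$ such that $\mathrm{kl}(\delta y',\delta y)\ge D^\delta_j/(1+\varepsilon)$ for all small $\delta$. Put

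$$b(t)=(1+\varepsilon)^2\ln t/D^\delta_j .$$

Both $t_0$ and $1/\delta$ are $o(b(t_0))$.

By (F3), w.h.p. the mean of the first $k$ outcomes of $j$ after $t_0$ is at most $\delta y'$ for all $k\ge b(t_0)$. The earlier outcomes are w.h.p. all non-purchases, and they only lower the mean. On these events, whenever $j$ has been offered at least $b(t)$ times since $t_0$, (F4) gives

$$\mathbb P_t(Q_j>\delta y)\le t^{-1-\varepsilon}.$$

By a union bound, w.h.p. no sample exceeds $\delta y$ at any such time.

By Lemma 2(a), the expected number of offers of $j$ after $t_0$ with a sample at most $\delta y$ is at most $\sum_{l\in\mathcal A}\Gamma(\delta\bar\mu_l,\delta y)=O(1/\delta)$. By Markov's inequality, this number is w.h.p. at most $\varepsilon b(t_0)/2$.

So w.h.p., for every $t>t_0$, product $j$ is offered at most $(1+\varepsilon)b(t)$ times between $t_0$ and $t$. The strong law for the profiles of these offers gives, w.h.p.,

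$$k^i_j(t)\le(1+\varepsilon)^4\,p_i\ln t/D^\delta_j\qquad\text{for all }i\text{ and all }t>t_0. \tag{A.8}$$

*Step 3: the evidence.* By (F3), w.h.p.

$$k^i_j\,\mathrm{kl}(\hat\mu^i_j,\delta\mu^i_j)\le\varepsilon\ln t\qquad\text{for all }i,\ j\text{ and }t>t_0. \tag{A.9}$$

For $j\in\mathcal E$, this gives $e_j\le2\varepsilon\ln t$.

For $j\notin\mathcal E$, write $k=k^i_j$, $a=a^i_j$, $\nu=\delta\mu^i_j$ and $\bar\nu=\delta\bar\mu_j$. We have the identity

$$k\,\mathrm{kl}(a/k,\bar\nu)=k\,\mathrm{kl}(a/k,\nu)+k\,\mathrm{kl}(\nu,\bar\nu)+(a-k\nu)\ln\frac{\nu(1-\bar\nu)}{\bar\nu(1-\nu)} .$$

The last logarithm is bounded uniformly in $\delta$, and $k\nu=O(\ln t)$ by (A.8). The inequality $\mathrm{kl}(x,\nu)\ge(x-\nu)^2/(2\max\{x,\nu\})$ and (A.9) give

$$(a-k\nu)^2\le2\varepsilon\,(k\nu+|a-k\nu|)\ln t.$$

Hence $|a-k\nu|=O(\sqrt\varepsilon\ln t)$. Take $x=\bar\nu$ in the definition of $e_j$ and use (A.8) to obtain

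$$e_j\le\big(J^\delta_j/D^\delta_j+O(\sqrt\varepsilon)\big)\ln t,$$

where the implied constant does not depend on $\varepsilon$.

Substituting in (A.7) gives $O_t\le\kappa\,t^{\theta^\delta-C/2+O(\sqrt\varepsilon)}$ for all $t>t_0$. Since $\theta^\delta\to\theta_0<C/2-1$ and $t_0\to\infty$, a sufficiently small fixed $\varepsilon$ yields (A.6). □
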